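\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Popt}[1]{\Pi_{\text{lex-opt}}^{#1}}
\newcommand{\Psym}{\mathcal{P}_{\text{sym}}}

\begin{document}
\title{Status Updates with Priorities:\\ A Short Proof of Lexicographic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the scheduling of prioritized status update streams over a single server. Maatouk, Sun, Ephremides, and Assaad showed that the Preemptive Priority, Maximum Age First, Last-Generated, First-Served (PP-MAF-LGFS) policy is \emph{lex-age-optimal} when the service times are i.i.d.\ exponential and the packet generation and arrival times are synchronized within each priority class (a finite buffer being understood to retain its freshest packet). Their proof identifies the scheduling rules that every optimal policy must obey. We give a short, self-contained proof of the same theorem that dispenses with this step. All policies are driven by one Poisson clock, and two observations then suffice. First, a count of the streams whose information predates a fixed instant shows that PP-MAF-LGFS dominates, in a given class, any policy that has the same sum-age paths in the higher classes. Second, a policy that is both dominated and optimal in a class has the same sum-age path in that class too. The proof covers all causal policies, all time-dependent, symmetric, and non-decreasing age penalty functions, and all non-decreasing functionals of the penalty process.
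\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{onitoring} and control systems act on the latest measurements that have reached them, and their performance suffers when these measurements are old. The Age of Information (\textbf{AoI}), namely the time elapsed since the newest delivered update was generated, is the usual measure of this staleness \cite{kaul,survey}. For several queuing models, sample-path methods have singled out policies that minimize it. In \cite{bedewy}, the authors proved that serving the last generated packet preemptively is optimal for one stream with exponential service times. In \cite{kadota}, serving the stream with the largest age was shown to be optimal in symmetric broadcast networks. The two rules were combined in \cite{sun18} for synchronized streams, and that result was later extended to multiple servers and transmission errors \cite{sun23}.

Streams that share a server often differ in importance: a collision warning matters more than a fuel reading. Building on the lexicographic throughput criterion of Hajek and Seri \cite{hajek}, Maatouk, Sun, Ephremides, and Assaad \cite{maatouk} introduced lex-age-optimality for this situation. Under this criterion, each class is optimized over the policies that are already optimal for all the classes above it. They proposed the \emph{Preemptive Priority, Maximum Age First, Last-Generated, First-Served} (\textbf{PP-MAF-LGFS}) policy, and proved it lex-age-optimal for a single exponential server with intra-class synchronized traffic.\footnote{A journal version appeared as \cite{maatoukJ}. We were not able to consult it, and our comparisons refer to the text of \cite{maatouk}. We know of no other proof.}

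The difficulty of this theorem is that the competitors at each level are described only through their optimality at the previous levels. In \cite{maatouk}, the authors overcame it by showing that four scheduling rules are both sufficient and necessary for optimality at every level. To do so, they examined the violation of each rule, and used three lemmas that follow the sorted age vectors through a packet delivery. Their coupling, taken from \cite{sun18}, applies to work-conserving policies, and idling is treated by a further argument whose details are omitted. We show that much less needs to be known about the competitors. Our contributions are the following:
\begin{itemize}
\item We replace the analysis of sorted age vectors at a delivery by one count (Lemma~\ref{lem:count}). For a fixed instant $s$, we count the streams of a class whose information predates $s$. If a competitor has the same sum-age paths as PP-MAF-LGFS in the higher classes, then each drop of its count is matched by a drop under PP-MAF-LGFS.
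\item We remove the necessity analysis. A competitor that is dominated on almost every path, and is nevertheless optimal, must have the same sum-age path as PP-MAF-LGFS. This is precisely what the count requires at the next level. Neither idling nor the first class calls for a separate argument.
\end{itemize}
The theorem, the model, and the plan of coupling two policies and proceeding class by class are due to \cite{maatouk}. The role of synchronization was identified in \cite{sun18}. Our common clock is the classical uniformization device \cite{lippman}. Comparing sorted vectors through threshold counts, and deducing equality from two opposite orderings, are standard in the theory of stochastic orders \cite{shaked}. What is new here is the way they are combined, and we prove each of them in the form that we use.

The paper proceeds as follows. Section II describes the system model. Section III recalls lex-age-optimality and the PP-MAF-LGFS policy, and states the theorem. Section IV illustrates the count on an example, and Section V concludes. The complete proof is in the appendices.

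\section{System Model}
We work in the model of \cite{maatouk} and spell out the conventions that it leaves implicit.

\subsection{Notations and Definitions}
For $\bx\in\mathbb{R}^J$, we write $x^{[r]}$ for its $r$-th largest entry and $[\bx]=(x^{[1]},\ldots,x^{[J]})$. Inequalities between vectors are entrywise. A function $p$ is symmetric if $p(\bx)=p([\bx])$ for all $\bx$. A set $\mathcal{U}\subseteq\mathbb{R}^m$ is upper if $\bx\in\mathcal{U}$ and $\bx\leq\by$ imply $\by\in\mathcal{U}$. All sets and maps are taken to be measurable.

\begin{definition}\textit{Stochastic Ordering} \cite{shaked}:
We write $\{X(t),t\geq0\}\leq_{st}\{Y(t),t\geq0\}$ when
\begin{multline}
\Pr\big((X(t_1),\ldots,X(t_m))\in\mathcal{U}\big)\\
\leq\Pr\big((Y(t_1),\ldots,Y(t_m))\in\mathcal{U}\big)
\label{eq:st}
\end{multline}
for all $m\geq1$, all $0\leq t_1<\cdots<t_m$, and all upper sets $\mathcal{U}\subseteq\mathbb{R}^m$.
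\end{definition}

\subsection{Queuing Model}
One server, which handles one packet at a time, is shared from time $0$ onward by $I$ classes of streams. Class $1$ has the highest priority and class $I$ the lowest. Class $i$ consists of the streams $(i,1),\ldots,(i,J_i)$, each with its own finite or infinite buffer. Packet $n$ of stream $(i,j)$ has a generation time $S_n^{i,j}$, an arrival time $A_n^{i,j}$, and a delivery time $D_n^{i,j}$, where $0\leq S_n^{i,j}\leq A_n^{i,j}\leq D_n^{i,j}\leq\infty$. Packets may arrive out of order. Finitely many arrive in any bounded interval, so that the last generated one among them is well defined.

\begin{definition}\textit{Intra-class Synchronization} \cite{maatouk}:
The traffic is synchronized within each class if $S_n^{i,j}=S_n^i$ and $A_n^{i,j}=A_n^i$ do not depend on $j$.
\end{definition}

We write $\cI$ for the collection of all pairs $(S_n^i,A_n^i)$. Neither $\cI$ nor the initial ages depend on the policy, and they are jointly independent of the service times.

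At each time $t$, a \emph{causal} policy either serves a packet present in the system or idles. Its decisions, including any discarding of packets, are functions of $t$, the initial ages, the arrivals up to $t$, the deliveries before $t$, and an independent random seed. Preemption is allowed, and a preempted packet may resume its service later.\footnote{If it restarts instead with a new independent service time, it suffices to let $q$ range over transmission attempts in Appendix~\ref{app:clock}.} The set of causal policies is denoted by $\Pi$.

\subsection{Age Penalty Functions and Functionals}
Let $\Delta^{i,j}(0^-)\in[0,\infty)$ be the initial age of stream $(i,j)$. Its \emph{time stamp} and its \emph{age} at time $t$ are
\begin{align}
U^{i,j}(t)&=\max\big(\{-\Delta^{i,j}(0^-)\}\cup\{S_n^{i,j}:D_n^{i,j}\leq t\}\big),\\
\Delta^{i,j}(t)&=t-U^{i,j}(t).
\end{align}
Time stamps are non-decreasing and right-continuous. The age vector of class $i$ is $\bD^i(t)=(\Delta^{i,1}(t),\ldots,\Delta^{i,J_i}(t))$, and a subscript will indicate the policy in use.

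The penalty of class $i$ at time $t$ is $p_t\circ\bD^i(t)$, where $p_t$ may vary with $t$ and belongs to the set $\Psym$ of symmetric non-decreasing functions on $[0,\infty)^{J_i}$. One such penalty is the sum age
\begin{equation}
\Sigma^i(t)=\sum_{j=1}^{J_i}\Delta^{i,j}(t).
\end{equation}
A penalty process can be summarized by a functional $\phi$ that is non-decreasing, meaning that $\phi(g_1)\leq\phi(g_2)$ whenever $g_1\leq g_2$ pointwise. The time average over $[0,T]$ is an example. Each class may have its own $p_t$ and $\phi$.

\section{Multi-class Multi-stream Scheduling}
\subsection{Lexicographic Optimality for Age Minimization}
\begin{definition}\textit{Lex-age-optimality} \cite{maatouk}:
Set $\Popt{0}=\Pi$. For $k=1,\ldots,I$, let $\Popt{k}$ consist of the policies $P\in\Popt{k-1}$ such that
\begin{equation}
[\{p_t\circ\bD^k_P(t),t\geq0\}|\cI]\leq_{st}[\{p_t\circ\bD^k_\pi(t),t\geq0\}|\cI]
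\label{eq:lex}
\end{equation}
for all $\cI$, all $p_t\in\Psym$, and all $\pi\in\Popt{k-1}$. Here $[\,\cdot\,|\cI]$ denotes the conditional law given $\cI$. The members of $\Popt{k}$ are called level $k$ lex-age-optimal, and those of $\Popt{I}$ are called lex-age-optimal.
\end{definition}

The counterpart of (\ref{eq:lex}) for functionals is
\begin{multline}
\mathbb{E}[\phi(\{p_t\circ\bD^k_P(t),t\geq0\})|\cI]\\
\leq\mathbb{E}[\phi(\{p_t\circ\bD^k_\pi(t),t\geq0\})|\cI]
\label{eq:func}
\end{multline}
for every non-decreasing $\phi$ such that both sides exist. Our proof yields (\ref{eq:lex}) and (\ref{eq:func}) together.

\subsection{Lex-Age-Optimal Policy for Exponential Service Time}
\begin{definition}\textit{Informative Packets}:
A packet held by stream $(i,j)$ is informative at time $t$ if its generation time exceeds $U^{i,j}(t^-)$.
\end{definition}
Thus, $\Sigma^i$ jumps exactly when an informative packet of class $i$ is delivered.

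\begin{definition}\textit{PP-MAF-LGFS} \cite{maatouk}:
Whenever the system holds an informative packet, this policy preemptively selects
\begin{itemize}
\item (PP) the highest priority class that holds one;
\item (MAF) a stream of maximum age in that class;
\item (LGFS) a last generated packet of that stream.
\end{itemize}
At other times, it serves any available packet. Ties may be resolved in any causal manner.
\end{definition}
When a finite buffer overflows, this policy is understood to retain a last generated packet of the stream. The same convention is implicit in \cite[Appendix~B]{maatouk}, where the policy sends the freshest packet that has arrived. Competing policies may manage their buffers in any causal way.

\begin{theorem}[Lex-age-optimality of PP-MAF-LGFS \cite{maatouk}]
\label{thm:main}
In the single-server model above, suppose that (i) the traffic is synchronized within each class, and (ii) the service times of all packets are i.i.d.\ exponential with rate $\mu$. Then \textup{PP-MAF-LGFS} is lex-age-optimal.
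\end{theorem}
\begin{IEEEproof}
We run PP-MAF-LGFS and a competitor on one Poisson clock and alternate between two implications. If their sum-age paths agree in classes $1,\ldots,k-1$, then PP-MAF-LGFS dominates in class $k$. If, in addition, the competitor is level $k$ lex-age-optimal, then their sum-age paths agree in class $k$ as well. Appendix~\ref{app:main} gives the argument in full.
\end{IEEEproof}

\section{Numerical Example}
The following hand-computed path illustrates the count and plays no part in the proof. Class $1$ has one stream, whose packet is generated at time $1.5$. Class $2$ has three streams with initial time stamps $(-3,-2,-1)$, and its packets are generated at times $0.5$ and $2.5$. Packets arrive as soon as they are generated, and services end at times $1,2,3,4$.

Table~\ref{tab} compares PP-MAF-LGFS, denoted by $P$, with a policy $\pi$ that also delivers the class $1$ packet at time $2$ but treats class $2$ differently. The number of class $2$ streams with a time stamp below $s=0$ is denoted by $M$.

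\begin{table}[ht]
\centering
\caption{Class $2$ time stamps and counts for $s=0$.}
\label{tab}
\begin{tabular}{c|cc|cc}
$t$ & Stamps under $P$ & $M_P$ & Stamps under $\pi$ & $M_\pi$\\ \hline
$0$ & $(-3,-2,-1)$ & $3$ & $(-3,-2,-1)$ & $3$\\
$1$ & $(0.5,-2,-1)$ & $2$ & $(-3,-2,0.5)$ & $2$\\
$2$ & $(0.5,-2,-1)$ & $2$ & $(-3,-2,0.5)$ & $2$\\
$3$ & $(0.5,2.5,-1)$ & $1$ & $(-3,-2,2.5)$ & $2$\\
$4$ & $(0.5,2.5,2.5)$ & $0$ & $(0.5,-2,2.5)$ & $1$
\end{tabular}
\end{table}

\noindent Two features of the table are worth noting:
\begin{itemize}
\item The count $M_\pi$ drops at times $1$ and $4$, and $M_P$ drops at both of these times, although the two policies serve different streams.
\item Agreement in class $1$ matters. A policy that follows $P$ at time $1$ and serves stream $(2,2)$ at time $2$ would reach a count of $1<M_P(2)$, at the cost of a larger age in class $1$.
\end{itemize}

\section{Conclusion}
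In this paper, we have given a short proof that PP-MAF-LGFS is lex-age-optimal for a single exponential server with intra-class synchronized traffic. The proof does not determine which scheduling rules an optimal policy follows. It uses only the fact that optimality fixes the sum-age paths of the higher classes, and hence the service completions that these classes consume. A count of stale streams shows that PP-MAF-LGFS makes the best use of the remaining completions.

\appendices
\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
In the appendices, $P$ denotes PP-MAF-LGFS, assumptions (i) and (ii) are in force, and all probabilities are conditional on $\cI$.

\smallskip
\noindent$\bullet$ \textbf{Preliminaries}: A \emph{clock} is a Poisson process of rate $\mu$ on $(0,\infty)$, independent of $\cI$, the initial ages, and the random seeds. Its points are called \emph{ticks}. To run a policy on the clock, we deliver at each tick the packet then in service, if there is one, and we deliver nothing at other times.

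\begin{lemma}[Common Clock]
\label{lem:clock}
For every $\cI$ and every $\pi\in\Pi$, running $\pi$ on a clock does not change the law of its age process.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:clock}.
\end{IEEEproof}

Since (\ref{eq:lex}) and (\ref{eq:func}) involve only the law under each policy, we run all policies on the same clock from now on.

\begin{lemma}[Path Comparison]
\label{lem:count}
Fix $\pi\in\Pi$, a class $k$, and a sample path on which
\begin{equation}
\Sigma^i_\pi(t)=\Sigma^i_P(t)\quad\text{for all } i<k \text{ and } t\geq0.
\label{eq:agree}
\end{equation}
On this path, $[\bD^k_P(t)]\leq[\bD^k_\pi(t)]$ for all $t\geq0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:count}.
\end{IEEEproof}

We prove the following statement by induction on $k=0,\ldots,I$.
\begin{quote}
$(H_k)$: $P\in\Popt{k}$, and for every $\cI$ and every $\pi\in\Popt{k}$, almost surely $\Sigma^i_\pi(t)=\Sigma^i_P(t)$ for all $i\leq k$ and $t\geq0$.
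\end{quote}
Statement $(H_0)$ says only that $P$ is causal, and $(H_I)$ contains the theorem. Let $k\geq1$ and assume $(H_{k-1})$.

\smallskip
\noindent$\bullet$ \textbf{Step 1} (\emph{$P$ is optimal at level $k$}): Take any $\cI$ and any $\pi\in\Popt{k-1}$. By $(H_{k-1})$, condition (\ref{eq:agree}) holds almost surely. Lemma~\ref{lem:count} then shows that, almost surely, for all $t\geq0$ and $p_t\in\Psym$,
\begin{equation}
p_t(\bD^k_P(t))=p_t([\bD^k_P(t)])\leq p_t([\bD^k_\pi(t)])=p_t(\bD^k_\pi(t)).
\label{eq:dom}
\end{equation}
If the penalties of $P$ at times $t_1,\ldots,t_m$ lie in an upper set, then by (\ref{eq:dom}) so do those of $\pi$. This gives (\ref{eq:lex}), and since $P\in\Popt{k-1}$, we obtain $P\in\Popt{k}$. Applying $\phi$ to (\ref{eq:dom}) and taking expectations gives (\ref{eq:func}).

\smallskip
\noindent$\bullet$ \textbf{Step 2} (\emph{Optimal policies agree with $P$}): Take any $\cI$ and any $\pi\in\Popt{k}\subseteq\Popt{k-1}$. The classes $i<k$ are covered by $(H_{k-1})$. For class $k$, (\ref{eq:dom}) gives $\Sigma^k_P(t)\leq\Sigma^k_\pi(t)$ almost surely. Hence, for all $t\geq0$ and $x\in\mathbb{R}$,
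\begin{multline}
\Pr\big(\Sigma^k_P(t)\leq x<\Sigma^k_\pi(t)\big)\\
=\Pr\big(\Sigma^k_\pi(t)>x\big)-\Pr\big(\Sigma^k_P(t)>x\big)\leq0,
\end{multline}
where the inequality is the level $k$ optimality of $\pi$, applied to the sum age and to the competitor $P\in\Popt{k-1}$. Taking the union of these null events over rational $x$ and $t$, we see that almost surely $\Sigma^k_P(t)=\Sigma^k_\pi(t)$ for all rational $t\geq0$. Right-continuity extends the equality to all $t\geq0$. This establishes $(H_k)$ and completes the proof.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:clock}}
\label{app:clock}
Condition on the initial ages, on the seed of $\pi$, and on the times and packets of the first $m\geq0$ deliveries. Let $d$ be the time of the last of them, with $d=0$ if $m=0$. By causality, $\pi$ follows a deterministic plan until the next delivery, and this plan is the same in the original system and on the clock. Let $b_q(t)$ be the amount of time in $(d,t]$ that the plan devotes to packet $q$.

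In the original system, the conditioning reveals about each undelivered packet only that its service time exceeds the service it has received. By memorylessness, the residual service times are i.i.d.\ exponential with rate $\mu$. The probability of no delivery in $(d,t]$ is therefore $\prod_q e^{-\mu b_q(t)}$.

On the clock, the $m$-th delivery occurs at a stopping time, so the later ticks form a Poisson process of rate $\mu$ independent of the past. There is no delivery in $(d,t]$ exactly when these ticks avoid the planned busy times in $(d,t]$, a set of measure $\sum_q b_q(t)$. This event has probability $e^{-\mu\sum_q b_q(t)}$, as before.

Thus, the next delivery time, which may be infinite, has the same conditional law in both systems. In both, the packet delivered is almost surely the one that the plan serves at that time. By induction on $m$, the two delivery sequences have the same law, jointly with the initial ages, and these determine the age process.\hfill$\blacksquare$

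\section{Proof of Lemma \ref{lem:count}}
\label{app:count}
Fix $t\geq0$ and $s\in\mathbb{R}$. Call a stream of class $k$ \emph{stale} while its time stamp is below $s$, and let $M_P(\tau)$ and $M_\pi(\tau)$ be the numbers of stale streams at time $\tau$ under the two policies. These counts start from the same value, never increase, and decrease only at ticks, by one at a time. We claim that
\begin{equation}
M_P(t)\leq M_\pi(t).
\label{eq:count}
\end{equation}
We may assume that $M_P(t)>0$, so that $P$ has a stale stream throughout $[0,t]$. It suffices to show that $M_P$ drops at every tick $\tau\leq t$ at which $M_\pi$ drops.

At such a tick, $\pi$ delivers a class $k$ packet generated at time $s$ or later. By synchronization, such a packet has arrived at every stream of class $k$ by time $\tau$. A stream that is stale under $P$ just before $\tau$ has not yet delivered any such packet, and $P$ retains the freshest one. Hence, each of these streams holds a packet generated at time $s$ or later, and this packet is informative. We now apply the three rules of $P$ at $\tau$.
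\begin{itemize}
\item By PP, $P$ delivers an informative packet of some class $i\leq k$. If $i<k$, then $\Sigma^i_P$ jumps at $\tau$, whereas $\Sigma^i_\pi$ does not, because $\pi$ is serving class $k$. This contradicts (\ref{eq:agree}), so $i=k$.
\item By MAF, the stream served has the smallest time stamp in class $k$, so it is stale.
\item By LGFS, the packet delivered was generated at time $s$ or later, so this stream ceases to be stale.
\end{itemize}
Therefore, $M_P$ drops at $\tau$, which proves (\ref{eq:count}).

Finally, let $1\leq r\leq J_k$ and choose $s=t-\Delta^{k,[r]}_\pi(t)$. A stream is then stale at time $t$ exactly when its age exceeds $\Delta^{k,[r]}_\pi(t)$. At most $r-1$ streams have such an age under $\pi$, and by (\ref{eq:count}) the same is true under $P$. Hence, $\Delta^{k,[r]}_P(t)\leq\Delta^{k,[r]}_\pi(t)$.\hfill$\blacksquare$

\end{document}
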